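# A short proof of the power of two min-hashes for uniquely labeled trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gollapudi and Panigrahy showed that propagating two min-hashes up a tree gives a locality-sensitive hash for a recursive Earth Mover's Distance, and hence a near-neighbor data structure for trees of constant height. We give a short proof of this result, for the same algorithm and in the same model: trees are weighted, all leaves are at a common depth $h$, no label repeats within a tree, and min-hashes are fully random. We show that two trees of similarity $s$ have matching sketches with probability between $s^{4^h/2}$ and $s$. The upper bound, previously the difficult part, follows from one observation: the first hash defines a fractional matching between subtrees, and the second bounds the similarity of each matched pair from below. This also removes the dependence of the earlier upper bound on height and degree. Finally, we prove the same bounds when all nodes of a level share two min-hashes, which answers a question of Gollapudi and Panigrahy.

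## 1 Introduction

Much data comes grouped into levels. Words form paragraphs and paragraphs form chapters; files sit in nested folders. Two such objects may contain the same items and group them quite differently. A measure of similarity that respects the grouping should pair off the top-level parts as well as possible, then the parts within each pair, and so on down to the items. Evaluating this measure takes a matching computation for every pair of nodes at the same level, so comparing a query with every tree in a large database is expensive.

Hashing can avoid most of these comparisons. For flat sets, the min-hash [3] makes similar sets collide often and dissimilar sets rarely. Gollapudi and Panigrahy [6] discovered that its direct extension to trees, in which each node passes one min-hash to its parent, fails, but that passing two succeeds. In this study we give a short explanation of why two are enough.

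### 1.1 Related Work

The main theorem of [6] (Theorem 5 there) concerns a database of $N$ uniquely labeled trees of constant height $h$. If a query has a neighbor within distance $\delta$, a tree within distance $1-\epsilon$ is found using space $N^{1+\rho}$ and time $N^\rho$, where
$$\rho=O\!\left(\frac{1-\log(1-\delta)}{\log(1/\epsilon)}\right).$$

Most of the proof is spent bounding the collision probability of trees of similarity at most $\epsilon$, in three stages. A first induction bounds sums of similarities to disjoint trees. An extremal problem on weighted bipartite graphs is then handled by sorting edges into dyadic classes and decomposing each class into matchings. This gives $O(\epsilon\log(1/\epsilon))$ at height two. A second induction carries the logarithms to larger heights and gives
$$O_h\!\left(\epsilon\log(1/\epsilon)\,(\log(n/\epsilon))^{2^{h-1}-2}\right),$$
where $n$ is the degree. The factor involving $n$ is disregarded when $\rho$ is computed.

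Chi, Li and Zhu [5] later proposed a different recursive min-hash, which Lyu et al. [9] adapted to merge trees. Wu and Li [11] survey the area. We know of no other proof of the theorem of [6].

Random partitions have long been used for the Earth Mover's Distance. Charikar [4] hashes distributions by first hashing the ground space. The Flowtree algorithm of Backurs et al. [2] takes a flow from a random partition and prices it with the true distances. Our upper bound is similar in spirit, although our flow appears only in the analysis.

### 1.2 Contributions of this study

We replace all three stages by a single induction of a few lines (Theorem 3). The new point is that the collision probabilities of the subtrees, scaled by their weights, *already form a fractional matching*. No rounding or decomposition is needed, and height two needs no separate treatment. The resulting bound is simply $\epsilon$, at every height and degree. The main theorem of [6] follows, with an exponent independent of the degree (Theorem 4).

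The algorithm, the computation in Lemma 1, and the use of Jensen's inequality for the lower bound are due to [6]. We prove what we need of them here. The only result we import is the standard reduction from near-neighbor search to locality-sensitive hashing, which [6] also uses.

Section 5 is not needed for the main theorem. It applies the same observation to a cheaper sketch with two min-hashes per level, whose upper bound was left open in [6, Remark 1]. All our results assume, as those of [6] do, uniform height and distinct labels within each tree.

## 2 Models and Definitions

Logarithms are to base two. A *weighted set* $A$ assigns positive weights $A(u)$, of total 1, to finitely many elements of a countable universe, and weight 0 to the rest. We write $|A\cap B|=\sum_u\min(A(u),B(u))$.

**Definition 1 (tree).** A tree of height 0 is a label. A tree of height $h\ge1$ is a weighted set $\{(a_i,\alpha_i)\}$ of pairwise disjoint trees $a_i$ of height $h-1$, called its children. Trees are *disjoint* if they have no label in common.

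We use the standard min-hash for real weights (see [10]), in the following form.

**Definition 2 (min-hash).** For each element $u$, independently draw a unit-rate Poisson process of points $(y,t)$ in $(0,1]\times(0,\infty)$, and say that $(u,y)$ arrives at time $t$. Then $MH(A)$ is the first arrival in the region $R(A)=\{(u,y):0<y\le A(u)\}$.

The first arrival in a region is uniform on that region. Also, $MH(A)=MH(B)$ exactly when the first arrival in $R(A)\cup R(B)$ lies in $R(A)\cap R(B)$. Hence
$$\Pr[MH(A)=MH(B)]=\frac{|A\cap B|}{2-|A\cap B|}.\tag{1}$$
Section 4 uses only (1) and the fact that $MH(A)$ names an element of $A$. It therefore applies equally to the min-hash on bags used in [6].

**Definition 3.** A random function $H$ is $(r_1,r_2,p_1,p_2)$-*sensitive* for a distance $d$ if $\Pr[H(v)=H(w)]$ is at least $p_1$ whenever $d(v,w)\le r_1$, and at most $p_2$ whenever $d(v,w)>r_2$.

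**Theorem 1** (Indyk and Motwani [7]; see [1, Section 2] for this form). *Given such a function with $p_1,p_2\in(0,1)$, let $\rho=\frac{\log(1/p_1)}{\log(1/p_2)}$ and $L=N^\rho/p_1$. Any $N\ge2$ points have an index of size $O(NL)$, besides the points themselves, with the following property. If a query has a database point within distance $r_1$, then with constant probability a point within distance $r_2$ is returned. A query takes $O(L)$ distance computations and $O(L\lceil\log_{1/p_2}N\rceil)$ hash evaluations.*

The theorem is usually stated for $p_1>p_2$. Otherwise $L\ge N$, and scanning the database meets the same bounds.

## 3 Similarity measures for trees

Let $S=\{(a_i,\alpha_i)\}$ and $T=\{(b_j,\beta_j)\}$ have the same height $h\ge1$. A *fractional matching* is a nonnegative matrix $(f_{ij})$ with $\sum_j f_{ij}\le\alpha_i$ for all $i$ and $\sum_i f_{ij}\le\beta_j$ for all $j$.

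**Definition 4 (similarity and distance).** Two labels have similarity 1 if they are equal and 0 otherwise. At larger heights, with $s_{ij}=sim(a_i,b_j)$,
$$sim(S,T)=\max_f\sum_{ij}f_{ij}s_{ij},$$
where $f$ ranges over fractional matchings. The distance is $d(S,T)=1-sim(S,T)$.

Similarities lie in $[0,1]$. Any weight that $f$ leaves unmatched can be matched arbitrarily without lowering the sum, so some optimal $f$ has $\sum_{ij}f_{ij}=1$. Thus $d$ is exactly the recursive Earth Mover's Distance of [6].

We write $\theta_{ij}=\min(\alpha_i,\beta_j)$. Every fractional matching satisfies $f_{ij}\le\theta_{ij}$.

## 4 Sketching algorithms for trees of any height

### 4.1 Propagating two min-hashes

The following is Algorithm 2 of [6] with $c=2$. The random choices are made once and used for all trees.

**Algorithm 1** (the tree-hash $TH$ for height $h$)

1. If $h=0$, return the label.
2. Otherwise let $G$ and $H$ be independent tree-hashes for height $h-1$, and let $MH$ be a fresh min-hash.
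3. On input $\{(a_i,\alpha_i)\}$, give the child $a_i$ the *key* $K(a_i)=(G(a_i),H(a_i))$.
4. Return $MH(\{(K(a_i),\alpha_i)\})$.

Repeatedly taking first coordinates of $TH(T)$ leads to a label of $T$. Therefore **disjoint trees never collide**. In particular, siblings have distinct keys.

For trees $S,T$ of the same height, write
$$s=sim(S,T),\qquad p=\Pr[TH(S)=TH(T)],\qquad p_{ij}=\Pr[G(a_i)=G(b_j)].$$

**Lemma 1.** *Let $h\ge1$ and $x=\sum_{ij}\theta_{ij}p_{ij}^2$. Then $\max(x^2,x/2)\le p\le x$.*

*Proof.* Since siblings have distinct keys, the two weighted sets in step 4 have intersection
$$X=\sum_{ij}\theta_{ij}\,\mathbf 1[K(a_i)=K(b_j)]\in[0,1].$$
Independence of $G$ and $H$ gives $E[X]=x$, and (1) gives $p=E[X/(2-X)]$. On $[0,1]$ we have $\max(X^2,X/2)\le X/(2-X)\le X$. Take expectations and use $E[X^2]\ge x^2$. □

### 4.2 Lower bound on the matching probability

**Theorem 2.** *For trees of height $h$, both $p\ge s^{4^h/2}$ and $p\ge2(s/4)^{2^{h-1}}$.*

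*Proof.* Suppose $p\ge\kappa s^r$ for all pairs of height $h-1$, where $\kappa>0$ and $r\ge1/2$. For a pair of height $h$, take an optimal $f$ of total weight 1. By Jensen's inequality,
$$x\ge\kappa^2\sum_{ij}f_{ij}s_{ij}^{2r}\ge\kappa^2s^{2r}.$$
By Lemma 1, the supposed bound holds at height $h$ with $(\kappa,r)$ replaced by either $(\kappa^4,4r)$ or $(\kappa^2/2,2r)$. At height 0 it holds with $(\kappa,r)=(1,1/2)$, because $p=s\in\{0,1\}$. Applying the first replacement $h$ times gives the first claim, and applying the second $h$ times gives the second. □

The second bound is Theorem 3 of [6]. At height two and distance $\delta$, the first gives $(1-\delta)^8\ge1-8\delta$, which is the other lower bound used there.

### 4.3 Upper bound on the matching probability

**Theorem 3.** *For trees of any common height, $p\le s$.*

*Proof.* We use induction on the height. At height 0, $p=s$.

At a larger height, the $b_j$ are disjoint, so $G(a_i)$ equals at most one of the values $G(b_j)$. Hence $\sum_jp_{ij}\le1$, and symmetrically $\sum_ip_{ij}\le1$. Since $\theta_{ij}\le\alpha_i$ and $\theta_{ij}\le\beta_j$, the matrix $f_{ij}=\theta_{ij}p_{ij}$ is a fractional matching. Lemma 1, the induction hypothesis, and the definition of similarity now give, in turn,
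$$p\;\le\;\sum_{ij}f_{ij}\,p_{ij}\;\le\;\sum_{ij}f_{ij}\,s_{ij}\;\le\;s.\qquad\square$$

**Remark 1.** The proof shows what each hash does. One factor of $p_{ij}^2$ builds a matching, and the other is charged to the similarity of the matched pair. With a single hash, the sum would be $\sum_{ij}f_{ij}$, which measures how much weight is matched but not how well.

**Remark 2.** The bound is tight within a factor of two at every height $h\ge1$. Let $S$ and $T$ share a child of weight $s\in(0,1)$, and let each have one more child whose labels occur nowhere else. Their similarity is $s$, and $p=s/(2-s)$.

### 4.4 Connections to Locality-Sensitive Hashing

**Theorem 4.** *Let $h\ge1$, let $0<\delta<1-\epsilon<1$, and put*
$$\lambda=-\log(1-\delta),\qquad\rho=\frac{2^{h-1}\min\{2^h\lambda,\ \lambda+2\}}{\log(1/\epsilon)},\qquad L=(N/\epsilon)^\rho.$$
*Any $N\ge2$ trees of height $h$, as in Definition 1, have an index of size $O(NL)$ with the following property. If a query tree has a neighbor within distance $\delta$, then with constant probability a tree within distance $1-\epsilon$ is returned. A query takes $O(L)$ distance computations and $O(L\lceil\log_{1/\epsilon}N\rceil)$ tree-hash evaluations.*

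*Proof.* By Theorem 2, trees within distance $\delta$ collide with probability at least
$$p_1=\max\left\{(1-\delta)^{4^h/2},\ \left(\tfrac{1-\delta}{4}\right)^{2^{h-1}}\right\}=\epsilon^\rho.$$
By Theorem 3, trees at distance more than $1-\epsilon$ collide with probability at most $p_2=\epsilon$. Apply Theorem 1. □

For constant $h$ we have
$$\rho=O\!\left(\frac{1-\log(1-\delta)}{\log(1/\epsilon)}\right)$$
over the whole range of $\delta$ and $\epsilon$. The factor $\epsilon^{-\rho}$ in $L$ does not depend on $N$. So the space is $O(N^{1+\rho})$ and the query time, counted in distance computations as in [6], is $O(N^\rho)$. This is the main theorem of [6]. If $\delta$ and $\epsilon$ vary with $N$, the condition $N>1/p_2$ under which [6] states Theorem 1 gives $L\le N^{2\rho}$, which changes only the constant in the exponent.

For $\delta\le1/2$ we have $\lambda\le2\delta$, so $\rho=O(\delta/\log(1/\epsilon))$ at every constant height. In [6, Theorem 2] this sharper form is obtained at height two, from the bound $p_1=1-8\delta$, which requires $\delta<1/8$.

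## 5 Sketching with two min-hashes per level

Algorithm 1 uses $2^h-1$ min-hash functions. Remark 1 of [6] proposes using only two at each level. It notes that the lower bound extends to this version and leaves the upper bound open.

**Algorithm 2** (the shared tree-hash $SH$)

1. For each height $\ell\ge1$, draw two fresh min-hashes $MH_\ell$ and $MH'_\ell$ as in Definition 2.
2. For a label $T$, set $SH(T)=K(T)=T$.
3. For $T=\{(a_i,\alpha_i)\}$ of height $\ell$, let $W(T)=\{(K(a_i),\alpha_i)\}$, and set
$$SH(T)=MH_\ell(W(T)),\qquad K(T)=\big(MH_\ell(W(T)),\,MH'_\ell(W(T))\big).$$

Disjoint trees still have distinct keys, but the two halves of a key are now dependent. We therefore need another source for the fractional matching. Define $m=sim$ on labels and, at larger heights,
$$m(S,T)=\sum_{ij}\theta_{ij}m_{ij},\qquad\text{where } m_{ij}=m(a_i,b_j).$$

Let $\mu(S,T)$ be the probability that a walk down from the root of $S$, choosing children by weight, ends at a label of $T$. The $b_j$ are disjoint, so $\sum_j\mu(a_i,b_j)\le1$ and $\mu(S,T)=\sum_{ij}\alpha_i\,\mu(a_i,b_j)$. By induction $m\le\mu$. Thus $\sum_jm_{ij}\le1$, and by symmetry $\sum_im_{ij}\le1$. It follows that $(\theta_{ij}m_{ij})$ is a fractional matching.

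**Lemma 2.** *Let $S_1,\dots,S_k$ be pairwise disjoint trees, and let $T_1,\dots,T_k$ be pairwise disjoint trees, all of height $h$. Then*
$$\Pr[K(S_t)=K(T_t)\text{ for all }t]\le\prod_t m(S_t,T_t)\,sim(S_t,T_t).$$

*Proof.* We use induction on $h$, for all $k$ at once. At height 0 the two sides are equal.

For $h\ge1$, condition on the min-hashes below height $h$, and let $X_t=|W(S_t)\cap W(T_t)|$. For pair $t$ to collide under $MH_h$, we need $MH_h(W(S_t))\in R(W(T_t))$. This event has probability $X_t$ and depends only on the Poisson processes of the elements of $W(S_t)$. The sets $W(S_t)$ are pairwise disjoint, so these $k$ events are independent. The same holds, independently, for $MH'_h$. The probability in the lemma is therefore at most $E[\prod_tX_t^2]$.

For a given $t$, let $e$ and $g$ range over pairs consisting of a child of $S_t$ and a child of $T_t$. We index $\theta$, $m$ and $s$ by these pairs. Let $I_e$ indicate that the two keys of $e$ agree, and write $g\perp e$ if $g$ and $e$ differ in both coordinates. Siblings have distinct keys, so $I_eI_g=0$ unless $g=e$ or $g\perp e$. Hence
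$$X_t^2=\sum_e\theta_eI_e\Big(\theta_e+\sum_{g\perp e}\theta_gI_g\Big).$$

Multiply these expressions over $t$ and expand. In each monomial, the first members of the pairs are pairwise disjoint, and so are the second members. By induction, its expectation is at most the value obtained by replacing each $I_e$ with $m_es_e$. Thus $E[\prod_tX_t^2]\le\prod_tY_t$, where
$$Y_t=\sum_e\theta_em_es_e\Big(\theta_e+\sum_{g\perp e}\theta_gm_gs_g\Big)\le\sum_e\theta_em_e\Big(\theta_es_e+\sum_{g\perp e}\theta_gm_gs_g\Big).$$

The last bracket is the value of a fractional matching: put $\theta_e$ on $e$, put $\theta_gm_g$ on each $g\perp e$, and put zero elsewhere. So the bracket is at most $sim(S_t,T_t)$, and $Y_t\le m(S_t,T_t)\,sim(S_t,T_t)$. □

**Theorem 5.** *With the min-hashes of Definition 2, Theorems 2, 3 and 4 hold for $SH$ in place of $TH$.*

*Proof.* Let $p$ and $p_{ij}$ now denote collision probabilities under $SH$. Height 0 is unchanged. For $h\ge1$, put $q_{ij}=\Pr[K(a_i)=K(b_j)]$. The proof of Lemma 1 gives $\max(x^2,x/2)\le p\le x$ with $x=\sum_{ij}\theta_{ij}q_{ij}$.

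For the upper bound, Lemma 2 with $k=1$ gives
$$p\le\sum_{ij}\theta_{ij}m_{ij}s_{ij}\le s,$$
since $(\theta_{ij}m_{ij})$ is a fractional matching.

For the lower bounds, the proof of Theorem 2 applies unchanged once we know that $q_{ij}\ge p_{ij}^2$. This is clear for labels. At larger heights, given the min-hashes below $a_i$ and $b_j$, the two halves of their keys agree independently with the same probability $J$. So $q_{ij}=E[J^2]\ge E[J]^2=p_{ij}^2$.

Theorem 4 follows from the two bounds as before. □

## 6 Conclusions

For uniquely labeled trees of uniform height, propagating two min-hashes gives a collision probability that never exceeds the similarity, because collisions among subtrees define a fractional matching. Together with Jensen's inequality and the standard reduction, this proves the near-neighbor theorem of Gollapudi and Panigrahy. The same bounds hold with two fully random min-hashes per level. Efficient samplers satisfying (1), and hence suitable for Algorithm 1, are given in [8, 10].
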